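# An inexact interior-point algorithm with nearly optimal matrix-vector complexity for problems with Lipschitz Hessians and Frobenius-bounded Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Curtis, Schenk, and Wächter for a matrix-free interior-point method does not bound the work of the linear solver, and it admits a degenerate outcome in which nothing is concluded about the objective. We give a different line-search interior-point method that avoids this outcome and whose total work is bounded without any constraint qualification. Suppose that the problem functions and their first two derivatives are bounded and Lipschitz continuous, with the Jacobian measured in the Frobenius norm. Suppose also that $2q\epsilon^2\ln(1/\epsilon)\le1$, where $q$ is the number of inequalities and $\epsilon\le1/2$ is the tolerance. Then the method finds an $\epsilon$-KKT pair or an approximate infeasible stationary point using $O(\epsilon^{-5/2}\ln(1/\epsilon))$ function evaluations and Jacobian- and Hessian-vector products. The constant does not depend on the dimensions. The method learns a low-rank preconditioner from its Krylov vectors, and arithmetic with this preconditioner is not counted. With spectral-norm bounds only, we obtain $O(\epsilon^{-3}\ln(1/\epsilon))$. We also prove that every deterministic matrix-free method needs $\Omega(\epsilon^{-5/2})$ products in the worst case to find an $\epsilon$-KKT pair, even from a feasible start with one constraint.

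**Key words.** nonconvex optimization, interior-point methods, inexact steps, Krylov subspace methods, preconditioning, worst-case complexity

**AMS subject classifications.** 49M37, 65K05, 90C26, 90C30, 90C51, 90C60

## 1. Introduction

This paper concerns the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge0,\tag{1.1}$$

with $p$ equalities and $q$ inequalities. All functions are twice continuously differentiable, and none need be convex. Write $c=(c_{\mathcal E},c_{\mathcal I})$, let $J$ be its Jacobian, and let $W(x,\lambda)$ be the Hessian of $f+\lambda^Tc$. When the problem is too large for these matrices to be formed, the natural unit of work is a *product* of a vector with $J$, $J^T$, or $W$. We also count each evaluation of $f$, $c$, or $\nabla f$ as one product.

Curtis, Schenk, and Wächter [8], extending [7], designed an interior-point method for this setting. Their main result [8, Theorems 3.4 and 3.13] allows three outcomes.

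1. Some barrier subproblem never meets its feasibility tolerance, and the iterates become stationary for

$$\min_x\ v(x):=\tfrac12\|w(x)\|^2,\qquad w(x):=(c_{\mathcal E}(x),\min\{c_{\mathcal I}(x),0\}).\tag{1.2}$$

2. Some subproblem meets its feasibility tolerance infinitely often but is never solved, and the penalty parameter diverges.
3. All subproblems are solved, and limit points satisfying the linear independence constraint qualification (LICQ) are KKT points.

The second outcome gives no information about $f$. The analysis also assumes that possibly singular linear systems can be solved to any accuracy, and it does not bound the number of products in even one step.

Our aim is a theorem that has no second outcome and accounts for every product. Call $(x,\lambda)$ an *$\epsilon$-KKT pair* if

$$\|\nabla f(x)+J(x)^T\lambda\|\le\epsilon,\quad\|w(x)\|\le\epsilon,\quad\lambda_{\mathcal I}\le0,\quad|\lambda_{\mathcal I}^{(i)}|\,c_{\mathcal I}^{(i)}(x)\le\epsilon^2\ \text{ for all }i.\tag{1.3}$$

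The first residual is not scaled by the multipliers. Call $x$ an *$\epsilon$-infeasible stationary point* if

$$w(x)\ne0\quad\text{and}\quad\|J(x)^Tw(x)\|\le\epsilon\|w(x)\|.\tag{1.4}$$

We show that one of these can be found with $O(\epsilon^{-5/2}\ln(1/\epsilon))$ products. This requires Lipschitz Hessians, Frobenius-norm bounds on the Jacobian (Assumption 3.1), and $2q\epsilon^2\ln(1/\epsilon)\le1$. It requires no rank condition. For a feasible start the same bound holds for (1.3) alone, and we show that no deterministic matrix-free method has a smaller exponent. The upper bounds are for a new algorithm and are not claimed for the algorithm of [8].

The closest earlier bounds that we know without a constraint qualification assume a feasible or nearly feasible start. Lin, Ma, and Xu [19] need $\tilde O(\epsilon^{-4})$ first-order operations and only first-order smoothness. The Newton-CG methods of [12, 13] need $\tilde O(\epsilon^{-11/2}\min\{n,\epsilon^{-5/4}\})$ operations and also certify a second-order condition. For equality constraints, applying [5] to a quadratic penalty with weight $\epsilon^{-2}$ gives $\tilde O(\epsilon^{-13/4})$. The bounds in [3, 14, 17] count evaluations or subproblem solves rather than products. Other results cover more special settings: bound constraints [23], inexact SQP for equality constraints [25], and inequality constraints with feasible iterates and factorizations of Jacobian rows [26].

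Most of our ingredients are known.

- The penalty-barrier function is classical [11], and slacks are eliminated in a similar way in [10, 20].
- The choice between damped Newton steps and negative curvature follows [23, 24].
- Using the Frobenius error of a secant model as a potential goes back to [4]. It has been used to bound numbers of oracle calls in [15] and, closest to our use, in [16].
- Asymptotic KKT guarantees are known for regularized interior methods [9, 10], and our error bound argument is that of [2].

What we add is a combination in which the ill-conditioning of the barrier subproblems costs only a logarithmic factor, together with the lower bound that shows this.

Section 2 describes the algorithm and section 3 analyzes it. Section 4 gives the lower bound, and section 5 lists what remains open.

**Notation.** Norms are Euclidean or spectral unless marked, and $\|\cdot\|_F$ is the Frobenius norm. A superscript $(i)$ denotes a component, $e$ is the vector of ones, and $S=\operatorname{diag}(s)$. The symbol $\tilde O$ hides logarithms.

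## 2. An interior-point algorithm

We first describe the subproblems and the line search, and then the computation of search directions.

### 2.1. Interior-point framework

Fix a barrier parameter $\mu>0$ and put $\tau:=\sqrt\mu$. To each equality constraint assign the function $\psi^{(i)}(u)=u^2/2$. To each inequality constraint assign

$$\psi^{(i)}(u)=\min_{\sigma>0}\{\tfrac12(u-\sigma)^2-\ln\sigma\},\tag{2.1}$$

where the minimum is attained at $\sigma(u)=\frac12(u+\sqrt{u^2+4})$. The merit function is

$$\phi(x):=f(x)+\mu\sum_{i=1}^{p+q}\psi^{(i)}\big(c^{(i)}(x)/\mu\big).\tag{2.2}$$

Up to a constant, $\phi(x)$ is the minimum over $s>0$ of

$$f(x)-\mu\sum_i\ln s^{(i)}+\frac1{2\mu}\|(c_{\mathcal E}(x),c_{\mathcal I}(x)-s)\|^2.$$

The slacks are always reset to the minimizer $s^{(i)}(x)=\mu\sigma(c_{\mathcal I}^{(i)}(x)/\mu)$.

For (2.1) we have $\psi'=u-\sigma=-1/\sigma$, $\psi''=1/(1+\sigma^2)$, and $0<\sigma'<1$. Hence, for both kinds of constraint,

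$$0<\psi''\le1\quad\text{and}\quad(\psi'')^{-1/2}\text{ is 1-Lipschitz}.\tag{2.3}$$

The second property is the self-concordance inequality $|\psi'''|\le2(\psi'')^{3/2}$ of [21].

Let $\hat\lambda(x)$ be the vector of first derivatives of the $\psi^{(i)}$ at $c^{(i)}(x)/\mu$, and let $D(x)$ be the diagonal matrix of second derivatives. Then

$$\mu\hat\lambda=(c_{\mathcal E},c_{\mathcal I}-s),\qquad S\hat\lambda_{\mathcal I}=-\mu e,\qquad\|\hat\lambda-w/\mu\|\le\sqrt q.\tag{2.4}$$

The last bound holds because each inequality component of $\hat\lambda-w/\mu$ equals $-\min\{\sigma,1/\sigma\}$. A subproblem ends at the first pair $(x,\lambda)$ with

$$\|\nabla f(x)+J(x)^T\lambda\|\le\tau\quad\text{and}\quad\|D(x)^{-1/2}(\lambda-\hat\lambda(x))\|\le\tfrac12.\tag{2.5}$$

At an iterate $x_k$, let $W_k=W(x_k,\hat\lambda_k)$. The gradient and Hessian of $\phi$ are

$$g_k=\nabla f_k+J_k^T\hat\lambda_k,\qquad H_k=W_k+\mu^{-1}J_k^TD_kJ_k.$$

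We measure steps in the local norm

$$\|d\|_k^2:=d^TG_kd,\qquad G_k:=I+\mu^{-1}J_k^TD_kJ_k.$$

Given a direction $d_k$, the line search starts from $\min\{1,\tau/\|d_k\|_k\}$, or from 1 if $d_k=0$. It halves the stepsize until

$$\phi(x_k+\alpha_kd_k)\le\phi(x_k)-\tfrac14\|\alpha_kd_k\|_k^2.\tag{2.6}$$

The new iterate is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad\lambda_{k+1}=\hat\lambda_k+\alpha_k\delta_k,\qquad\delta_k:=3\mu^{-1}D_kJ_kd_k.\tag{2.7}$$

The algorithm also maintains a model $M$ of the Jacobian, which is periodically reset to a fixed known matrix $M_0$. One may take $M_0=0$, or place in $M_0$ the rows that belong to simple bounds.

**Algorithm 2.1 (interior-point framework).** Choose a starting point and $\mu_0\in(0,1/4]$ with $q\mu_0\ln(1/\mu_0)\le1$. For $j=0,1,\dots$, set $\mu=\mu_j:=4^{-j}\mu_0$ and $\tau=\tau_j:=\sqrt{\mu_j}$, and do the following.

1. *Restoration loop.* While $\|w(x)\|>\tau$, replace $x$ by $x-\alpha\nabla v(x)$. Here $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ that reduces $v$ by at least $\frac\alpha2\|\nabla v(x)\|^2$.
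2. *Inner loop.* Set $x_0=x$. For $k=0,1,\dots$:
   - If $k$ is a multiple of $\lceil1/\tau\rceil$, set $M\leftarrow M_0$.
   - Compute $d_k$ by Algorithm 2.2 and $\alpha_k$ by the line search, and apply (2.7).
   - If $(x_{k+1},\lambda_{k+1})$ satisfies (2.5), record it as the outer iterate $(x_j,\lambda_j)$, set $x=x_{k+1}$, and leave the loop.

### 2.2. Inexact step computations

Directions are obtained from the damped Newton system

$$K_kd=-g_k,\qquad K_k:=H_k+2G_k=W_k+2I+3\mu^{-1}J_k^TD_kJ_k.\tag{2.8}$$

This is the condensed form of the regularized primal-dual system

$$\begin{bmatrix}W_k+2I&J_k^T\\J_k&-\frac\mu3D_k^{-1}\end{bmatrix}\begin{bmatrix}d\\\delta\end{bmatrix}=-\begin{bmatrix}g_k\\0\end{bmatrix}.$$

We use the preconditioner and Krylov spaces

$$Q:=I+\tau^{-1}M^TD_kM,\qquad V_l:=\operatorname{span}\{(Q^{-1}K_k)^iQ^{-1}g_k:0\le i<l\},$$

with $V_0=\{0\}$. Solving with $Q$ requires no products. Each new basis vector $z$ requires three, namely $J_kz$, $J_k^T(D_kJ_kz)$, and $W_kz$. Once these are stored, the following rules need only linear algebra on $V_l$.

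**Preconditioner modification strategy.** *If some $z\in V_l$ satisfies*

$$\|(J_k-M)z\|^2>\tau\|z\|^2,\tag{2.9}$$

*then make the Broyden update $M\leftarrow M+(J_k-M)zz^T/\|z\|^2$.*

**Termination test 1.** *If some $z\in V_l$ satisfies $z^TH_kz<-\|z\|_k^2$, then accept a multiple $d_k$ of $z$ with $\|d_k\|_k=\tau$ and $g_k^Td_k\le0$.*

If this test fails, then $K_k\succeq G_k$ on $V_l$. There is then a unique $d^l\in V_l$ whose residual $K_kd^l+g_k$ is orthogonal to $V_l$.

**Termination test 2.** *Accept $d_k=d^l$ if $\|K_kd^l+g_k\|\le\tau/2$.*

**Algorithm 2.2 (step computation).** For $l=0,1,\dots$:

1. If (2.9) holds for some $z\in V_l$, update $M$ and $Q$ and restart from $l=0$.
2. Otherwise apply Termination Tests 1 and 2 in this order, and return as soon as one succeeds.

A *pass* is a run of this loop up to a restart or a return. The *unpreconditioned variant* takes $Q=I$ and omits step 1.

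## 3. Algorithm analysis

As in [8], the assumption concerns a region that contains the points visited by the algorithm.

**Assumption 3.1.** The iterates and trial points lie in a convex set $X$. There is $B\ge1$ such that the following hold for all $x,x'\in X$ and all $\lambda$.

(a) The quantities $|f(x)|$, $\|c(x)\|$, $\|\nabla f(x)\|$, and $\|J(x)\|$ are at most $B$, the map $J$ is $B$-Lipschitz on $X$, and

$$\|W(x,\lambda)\|\le B(1+\|\lambda\|),\qquad\|W(x,\lambda)-W(x',\lambda)\|\le B(1+\|\lambda\|)\|x-x'\|.$$

(b) $\|J(x)-M_0\|_F\le B$ and $\|J(x)-J(x')\|_F\le B\|x-x'\|$.

Unless stated otherwise, the constants $\xi_i$ and those hidden in $O(\cdot)$ depend on $B$ alone. This matters because with a factor $n$ one could simply form the derivative matrices.

### 3.1. Convergence and complexity for a barrier subproblem

Every inner loop starts with

$$\mu\le\tfrac14,\qquad q\mu\ln(1/\mu)\le1,\qquad\|w(x_0)\|\le\tau.\tag{3.1}$$

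The goal of this subsection is the following counterpart of [8, Theorem 3.4].

**Theorem 3.2.** *Suppose that Assumption 3.1 and (3.1) hold. Then the inner loop ends after $O(\tau^{-2})$ iterations and $O(\tau^{-5/2}\ln(1/\tau))$ products. For some $\xi_0\ge2$, its last iterate satisfies*

$$\|\nabla f+J^T\lambda\|\le\tau,\qquad\|S\lambda_{\mathcal I}+\mu e\|_\infty\le\mu/2,\qquad\|(c_{\mathcal E},c_{\mathcal I}-s)\|\le\xi_0\tau,\tag{3.2}$$

*and so is a $\xi_0\tau$-KKT pair. Without Assumption 3.1(b), the same holds for the unpreconditioned variant with $O(\tau^{-3}\ln(1/\tau))$ products.*

The lemmas below apply to every iterate that has been generated. Together they show by induction that the next iterate exists. We begin by bounding the multipliers.

**Lemma 3.3.** *For all $k$, we have $\phi(x_0)-\phi(x_k)=O(1)$ and $\|\hat\lambda_k\|=O(1/\tau)$. Consequently $\|W_k\|$ and $\|g_k\|$ are $O(1/\tau)$.*

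*Proof.* Inserting $\sigma=1+\max\{u,0\}$ in (2.1) gives $\psi(u)\le1+\min\{u,0\}^2$. By (3.1),

$$\phi(x_0)\le B+q\mu+\|w(x_0)\|^2/\mu\le B+2.$$

For an inequality constraint, $\psi=\frac12(\psi')^2-\ln\sigma$ and $\sigma(u)\le1+|u|$. So on $X$,

$$\phi\ge-B+\tfrac\mu2\|\hat\lambda\|^2-q\mu\ln(1+B/\mu)\ge\tfrac\mu2\|\hat\lambda\|^2-B-1-\ln(1+B).$$

The claims follow from $\phi(x_k)\le\phi(x_0)$. ∎

The Hessian of $\phi$ varies rapidly in the Euclidean norm. In the local norm, however, the quadratic model is accurate up to a distance of order $\tau$.

**Lemma 3.4.** *There is $\xi_1>0$ such that, if $x_k+d\in X$ and $r:=\|d\|_k/\tau\le1/(4B)$, then*

$$\phi(x_k+d)-\phi(x_k)\le g_k^Td+\tfrac12d^TH_kd+\xi_1r^3\mu.\tag{3.3}$$

*Moreover,*

$$D(x_k+d)\succeq\tfrac49D_k,\qquad\|D_k^{-1/2}(\hat\lambda(x_k+d)-\hat\lambda_k)\|\le8Br.\tag{3.4}$$

*Proof.* Drop the index $k$ and put $t=(c(x+d)-c(x))/\mu$. The definition of the local norm and the Lipschitz continuity of $J$ give

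$$\|d\|\le r\tau,\qquad\|D^{1/2}Jd\|\le r\mu,\qquad\|t-Jd/\mu\|\le Br^2/2.\tag{3.5}$$

Since $D\preceq I$, it follows that $\|D^{1/2}t\|\le2Br\le1/2$.

Consider the segment between $c^{(i)}(x)/\mu$ and $c^{(i)}(x+d)/\mu$. By (2.3), on this segment the function $\psi=\psi^{(i)}$ satisfies

$$\tfrac49D^{(ii)}\le\psi''\le4D^{(ii)},\qquad|\psi'''|\le16(D^{(ii)})^{3/2}.$$

The bounds on $\psi''$ give (3.4).

Let $\mathcal L=f+\hat\lambda(x)^Tc$, with the multiplier held fixed. Expanding each $\psi^{(i)}$ yields

$$\phi(x+d)-\phi(x)\le\mathcal L(x+d)-\mathcal L(x)+\tfrac\mu2\|D^{1/2}t\|^2+\tfrac{8\mu}3\|D^{1/2}t\|^3.$$

By Lemma 3.3, the Hessian of $\mathcal L$ has Lipschitz constant $O(1/\tau)$. Hence

$$\mathcal L(x+d)-\mathcal L(x)\le g^Td+\tfrac12d^TWd+O(r^3\mu).$$

By (3.5), $\frac\mu2\|D^{1/2}t\|^2\le\frac1{2\mu}\|D^{1/2}Jd\|^2+O(r^3\mu)$. The cubic term is also $O(r^3\mu)$. Adding these estimates proves (3.3). ∎

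A short full step from Termination Test 2 ends the subproblem.

**Lemma 3.5.** *There is $\xi_2>0$ such that, if $d_k$ is accepted by Termination Test 2, $\alpha_k=1$, and $\|d_k\|_k\le\xi_2\tau$, then $(x_{k+1},\lambda_{k+1})$ satisfies (2.5).*

*Proof.* Let $r=\|d_k\|_k/\tau\le1/(4B)$. From (3.5) we have $\|\delta_k\|\le\|D_k^{-1/2}\delta_k\|\le3r$. Since $K_kd_k=W_kd_k+2d_k+J_k^T\delta_k$,

$$\begin{aligned}\nabla f_{k+1}+J_{k+1}^T\lambda_{k+1}={}&(K_kd_k+g_k)-2d_k+(J_{k+1}-J_k)^T\delta_k\\&+\big(\nabla f_{k+1}+J_{k+1}^T\hat\lambda_k-g_k-W_kd_k\big).\end{aligned}$$

The four terms have norms at most $\tau/2$, $2r\tau$, $3Br^2\tau$, and $O(r^2\tau)$. The last estimate uses Lemma 3.3. Furthermore, (3.4) gives

$$\|D_{k+1}^{-1/2}(\lambda_{k+1}-\hat\lambda_{k+1})\|\le\tfrac32(3r+8Br).$$

Both parts of (2.5) therefore hold when $r$ is small enough. ∎

**Lemma 3.6.** *There are $O(\tau^{-2})$ inner iterations, and each line search uses $O(1)$ evaluations.*

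*Proof.* We claim that for $0<\alpha\le1$,

$$\alpha g_k^Td_k+\tfrac12\alpha^2d_k^TH_kd_k\le-\tfrac12\|\alpha d_k\|_k^2.\tag{3.6}$$

This is immediate for Termination Test 1. For Termination Test 2, orthogonality of the residual gives $b:=-g_k^Td_k=d_k^TK_kd_k\ge\|d_k\|_k^2$. Also $d_k^TH_kd_k\le b$. The left side of (3.6) is thus at most $-\alpha b/2$, which proves the claim.

By (3.3) and (3.6), a trial step is accepted whenever its local norm is at most $\xi_3\tau$, where $\xi_3=\min\{1/(4B),1/(4\xi_1)\}$. The first trial step has local norm at most $\tau$, so there are $O(1)$ trials.

Put $r_k=\|\alpha_kd_k\|_k/\tau$. There are three cases.

- If the stepsize was halved, then $r_k>\xi_3/2$.
- If it was not halved, and either $\alpha_k<1$ or $d_k$ came from Termination Test 1, then $r_k=1$.
- Otherwise Lemma 3.5 shows that $r_k>\xi_2$, unless the loop ends.

So every iteration but the last reduces $\phi$ by at least $\frac14\min\{\xi_2,\xi_3/2\}^2\tau^2$. Lemma 3.3 completes the proof. ∎

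We turn to the linear algebra. The next lemma shows that the preconditioner changes only $O(\tau^{-2})$ times in total.

**Lemma 3.7.** *Under Assumption 3.1(b), at most $9B^2/\tau$ Broyden updates occur between consecutive resets of $M$. Moreover, $\|M\|\le4B$ throughout.*

*Proof.* Let $a=\|J_k-M\|_F$, and let $\nu$ be the number of steps remaining before the next reset. Put $Z=a+B\tau\nu$. Just after a reset,

$$Z\le B+B\tau\lceil1/\tau\rceil\le3B.$$

A step has Euclidean length at most $\tau$. It therefore raises $a$ by at most $B\tau$ and does not raise $Z$.

An update replaces $J_k-M$ by $(J_k-M)(I-zz^T/\|z\|^2)$. This reduces $a^2$ by $\|(J_k-M)z\|^2/\|z\|^2>\tau$, and so it reduces $Z^2$ by more than $\tau$. The bound on the number of updates follows. Finally, $\|M\|\le\|J_k\|+Z\le4B$. ∎

The model $M$ need not approximate $J_k$ on all of $\mathbb R^n$, and $K_k$ may be indefinite. Only their behavior on the current Krylov space enters the next proof.

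**Lemma 3.8.** *Each pass uses $O(\tau^{-1/2}\ln(1/\tau))$ products. In the unpreconditioned variant, each pass uses $O(\tau^{-1}\ln(1/\tau))$ products.*

*Proof.* Drop the index $k$. Suppose that $l\ge1$, that the pass reaches $V:=V_{l+1}$, and that neither (2.9) nor Termination Test 1 holds there. For $z\in V$, the failure of (2.9) and the bound $D\preceq I$ give

$$\begin{aligned}\|D^{1/2}Mz\|^2&\le2\|D^{1/2}Jz\|^2+2\tau\|z\|^2,\\\|D^{1/2}Jz\|^2&\le2\|D^{1/2}Mz\|^2+2\tau\|z\|^2.\end{aligned}$$

The first inequality, $\mu\le\tau$, and the failure of Termination Test 1 imply

$$z^TQz\le3z^TGz\le3z^TKz.$$

The second inequality and Lemma 3.3 imply

$$z^TKz\le(\|W\|+2+6/\tau)\|z\|^2+6\tau^{-2}\|D^{1/2}Mz\|^2\le O(1/\tau)\,z^TQz.$$

Equip $\mathbb R^n$ with the inner product defined by $Q$, and let $T$ be the orthogonal compression of $Q^{-1}K$ to $V$. We have shown that $T$ is positive definite with condition number at most some $\kappa=O(1/\tau)$. On $V_l$ it agrees with $Q^{-1}K$. Hence $d^l$ is the $l$th conjugate gradient iterate for $Td=-Q^{-1}g$, and its residual is $Q^{-1}(Kd^l+g)$.

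In $l$ steps, conjugate gradients reduce the energy norm of the error by the factor $2((\sqrt\kappa-1)/(\sqrt\kappa+1))^l$ or better [22, section 5.1]. Passing to residuals and using $Q\succeq I$, we obtain

$$\|Kd^l+g\|\le2\sqrt{\kappa\|Q\|}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^l\|g\|.$$

Both $\|Q\|$ and $\|g\|$ are $O(1/\tau)$, by Lemmas 3.7 and 3.3. Since the pass went beyond $V_l$, the left side exceeds $\tau/2$. This forces $l=O(\sqrt\kappa\ln(1/\tau))$.

For $Q=I$ the same argument applies with $\kappa=O(\tau^{-2})$, because then $I\preceq G\preceq K\preceq O(\tau^{-2})I$ on $V$. ∎

*Proof of Theorem 3.2.* Lemma 3.6 gives $O(\tau^{-2})$ iterations, and hence $O(\tau^{-1})$ resets. Lemma 3.7 then gives $O(\tau^{-2})$ updates. Every pass ends with an update or a direction, so there are $O(\tau^{-2})$ passes. Lemma 3.8 now gives both product bounds, since the remaining work is $O(1)$ products per iteration.

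The first part of (3.2) is contained in (2.5). For an inequality constraint, $\sqrt{D^{(ii)}}\le1/\sigma=\mu/s^{(i)}$, so the second part follows from (2.4) and (2.5). The third follows from (2.4) and Lemma 3.3.

Finally, $\|w\|\le\|(c_{\mathcal E},c_{\mathcal I}-s)\|$ and $c_{\mathcal I}<s$. Thus (3.2) implies (1.3) with $\epsilon=\xi_0\tau$. ∎

### 3.2. Convergence and complexity for the nonlinear program

A feasible point $\bar x$ satisfies the *error bound condition* if there is $\beta>0$ such that every $x$ near $\bar x$ lies within distance $\beta\|w(x)\|$ of the feasible set. This holds under the LICQ, under the Mangasarian–Fromovitz condition, and for arbitrary affine constraints. The following is our counterpart of [8, Theorem 3.13].

**Theorem 3.9.** *Under Assumption 3.1, Algorithm 2.1 has exactly one of two outcomes.*

(i) *For some $j$ the restoration loop is infinite. Its iterates satisfy $\|w\|>\tau_j$ and $\nabla v\to0$.*

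(ii) *Every outer iteration ends at a pair satisfying (3.2). Every limit point $\bar x$ of $\{x_j\}$ is feasible and satisfies the approximate KKT condition of [1]. If the error bound condition holds at $\bar x$, then the multipliers are bounded along the corresponding subsequence and $\bar x$ is a KKT point.*

*In both cases, for every $\epsilon\in(0,\tau_0]$, the algorithm uses $O(\epsilon^{-5/2}\ln(1/\epsilon))$ products before it generates either an $\epsilon$-KKT pair or an $\epsilon$-infeasible stationary point with $\|w\|>\epsilon/(2\xi_0)$. Without Assumption 3.1(b), all of this holds for the unpreconditioned variant with exponent $3$ in place of $5/2$.*

*Proof.* The gradient $\nabla v=J^Tw$ is $2B^2$-Lipschitz on $X$. Each restoration step therefore uses $O(1)$ products and reduces $v$ by at least $\|\nabla v\|^2/(8B^2)$. An infinite restoration loop thus gives (i). Otherwise, by Theorem 3.2, every outer iteration ends with (3.2).

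In that case, let $x_j\to\bar x$ along a subsequence. Then $w(\bar x)=0$, $\lambda_{\mathcal I,j}<0$, and $\nabla f_j+J_j^T\lambda_j\to0$. The multipliers of inequalities that are inactive at $\bar x$ tend to zero. This is the approximate KKT condition.

Suppose that the error bound condition holds at $\bar x$. Let $y_j$ be a feasible point nearest to $x_j$. Since $w_j^Tc(y_j)\le0$,

$$\|w_j\|^2\le w_j^T\big(c(x_j)-c(y_j)\big)\le\big(\|J_j^Tw_j\|+o(1)\|w_j\|\big)\,\beta\|w_j\|.$$

So $\|w_j\|\le2\beta\|J_j^Tw_j\|$ far enough along the subsequence. By (2.4) and (2.5), we have $\|\lambda_j-w_j/\mu_j\|\le\sqrt q+1$, and hence

$$\|J_j^Tw_j\|/\mu_j\le\tau_j+B+B(\sqrt q+1).$$

Thus $w_j/\mu_j$ and $\lambda_j$ are bounded. Any limit point of the multipliers is a KKT multiplier at $\bar x$.

For the work bound, let $j^*$ be the first index with $\xi_0\tau_{j^*}\le\epsilon$. Then $\tau_{j^*}>\epsilon/(2\xi_0)$ and $j^*=O(\ln(1/\epsilon))$. Summing the bounds of Theorem 3.2 over $j\le j^*$ gives the stated order for the inner loops.

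A restoration step from a point that violates (1.4) multiplies $v$ by at most $1-\epsilon^2/(4B^2)$. So each of these restoration loops ends, or reaches a point satisfying (1.4), within $O(\epsilon^{-2}\ln(1/\epsilon))$ steps. Any such point has $\|w\|>\tau_{j^*}$. Up to the first such point, restoration costs $O(\epsilon^{-2}\ln^2(1/\epsilon))$ products in total, which is of lower order. If no such point occurs, outer iteration $j^*$ delivers an $\epsilon$-KKT pair. ∎

If the starting point is feasible and $2q\epsilon^2\ln(1/\epsilon)\le1$ with $\epsilon\le1/2$, one may take $\tau_0=\epsilon/\xi_0$. The first inner loop then returns an $\epsilon$-KKT pair within the same bound, and alternative (1.4) is not needed.

*Remark 3.10.* Second derivatives are needed only for the work bound. Suppose, as in [8], that only the functions and their first derivatives are bounded and Lipschitz continuous. Run the unpreconditioned variant with $W_k=0$. Then $K_k\succeq G_k$, each pass is finite, and $g_k^Td_k\le-\|d_k\|_k^2$. For fixed $\mu$, the gradient $\nabla\phi$ is Lipschitz continuous, so the number of halvings is bounded.

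An infinite inner loop would therefore have $d_k\to0$. This gives $\limsup\|g_k\|\le\tau/2$ and $\lambda_{k+1}-\hat\lambda_{k+1}\to0$. Since $D^{-1}$ is bounded for fixed $\mu$, condition (2.5) would eventually hold. Outcomes (i) and (ii) thus remain valid.

## 4. A worst-case model problem

We now show that the exponent $5/2$ cannot be reduced. A *query* consists of a point $x$, a vector $d$, and a multiplier $\lambda$. It returns

$$f(x),\quad c(x),\quad\nabla f(x),\quad J(x)d,\quad J(x)^T\lambda,\quad W(x,\lambda)d.$$

A *deterministic matrix-free method* chooses its queries and its output as arbitrary functions of the previous answers.

**Theorem 4.1.** *There are absolute constants $B,\gamma,\epsilon_0>0$ with the following property. Let $\epsilon\in(0,\epsilon_0]$, and fix a deterministic matrix-free method. Then there is an instance with $p=0$, $q=1$, and $n=O(\epsilon^{-5/2})$ such that:*

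(a) *Assumption 3.1 holds with $X=\mathbb R^n$ and $M_0=0$, and the origin is strictly feasible;*

(b) *if the method makes at most $\gamma\epsilon^{-5/2}$ queries, its output is not the primal part of an $\epsilon$-KKT pair;*

(c) *there is no $\epsilon$-infeasible stationary point with $\|w\|\le1/2$.*

The construction starts from the chain of Carmon, Duchi, Hinder, and Sidford [6], including their scalar potential and rotation argument. Between its nonlinear coordinates we insert scaled quadratic paths, a device used for minimax problems in [18]. We claim no priority for the unconstrained lower bound that results.

Let $m\ge2$ be an integer and put $N=m^4$. For $z\in\mathbb R^{Nm}$, write $u_i=z^{(im)}$ for $1\le i\le N$, and set $u_0=1$. Define $t_{im}=u_i/\sqrt m$ for $0\le i\le N$, and $t_l=z^{(l)}$ when $m$ does not divide $l$. Put

$$h(z)=\frac{m^2}2\sum_{l=1}^{Nm}(t_l-t_{l-1})^2+\sum_{i=1}^N\Upsilon(u_i),\qquad\Upsilon(u)=260\int_1^u\frac{r^2(r-1)}{1+r^2}\,dr.$$

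Throughout this section, implied constants are absolute. The function $\Upsilon$ is nonnegative and has bounded second and third derivatives. Hence $h\ge0$, $h(0)=O(N)$, $\|\nabla^2h\|=O(m^2)$, and $\nabla^2h$ is $O(1)$-Lipschitz.

**Lemma 4.2.** *If $u_{N-1}=u_N=0$, then $\|\nabla h(z)\|\ge1/6$. Also, there is an absolute constant $A_0$ such that $h(z)\ge A_0N$ implies $\|\nabla h(z)\|\ge\sqrt N$.*

*Proof.* Put $\Delta_i=u_{i-1}-u_i$. For $1\le i<N$, let $b_i$ be the direction in $z$ that changes $t_l$ by $\max\{0,1-|l-im|/m\}/\sqrt m$. Then $\|b_i\|^2\le2$, and telescoping gives

$$b_i^T\nabla h=\Delta_{i+1}-\Delta_i+\Upsilon'(u_i).$$

Suppose that $\|\nabla h\|<1/6$. Then

$$\Delta_{i+1}\ge\Delta_i-\Upsilon'(u_i)-\tfrac14\qquad(1\le i<N).\tag{4.1}$$

Let $i_0$ be the last index with $u_{i_0}>3/4$. For $i>i_0$ we have $\Upsilon'(u_i)\le0$, and $\Upsilon'(u_i)\le-1$ if $|u_i|\ge1/8$.

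We claim that for $i_0<i\le N$ we have $\Delta_i>0$, and that $\Delta_i\ge1/2$ if $|u_i|<1/8$. This is clear for $i=i_0+1$. Assume it for some $i<N$.

- If $|u_i|\ge1/8$, then (4.1) gives $\Delta_{i+1}\ge3/4$.
- If $|u_i|<1/8$, then (4.1) gives $\Delta_{i+1}\ge1/4$, and so $u_{i+1}<-1/8$.

In both cases the claim holds for $i+1$. It follows that $\Delta_N>0$, contradicting $u_{N-1}=u_N$.

For the second statement, let $h_2$ be the quadratic obtained by replacing $\Upsilon(u)$ with $130u^2$. Since $\Upsilon'(u)=260u+O(1)$,

$$\|\nabla h-\nabla h_2\|=O(\sqrt N),\qquad h\le2h_2+O(N).$$

For $(i-1)m<l<im$, the Cauchy–Schwarz inequality gives

$$t_l^2\le\frac{2u_i^2}m+2m\sum_{r=l+1}^{im}(t_r-t_{r-1})^2.$$

Summing over $l$ shows that $\|z\|^2\le2z^T(\nabla^2h_2)z$. So $h_2$ is $\frac12$-strongly convex, and

$$\|\nabla h_2\|^2\ge h_2-\min h_2\ge h_2-m/2.$$

The statement follows for $A_0$ large enough. ∎

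*Proof of Theorem 4.1.* Put $\ell=m^{-2}$, so that $\ell^2N=1$. Fix an absolute constant $A\ge A_0+1$ with $h(0)<AN$ for all $m$. Let $U\in\mathbb R^{3Nm\times Nm}$ have orthonormal columns. In the variables $(x,y)\in\mathbb R^{3Nm}\times\mathbb R$, define

$$F(x,y)=\ell^3h(U^Tx/\ell)+\ell y^2-A\ell,\qquad f=\arctan y,\qquad c_{\mathcal I}=\exp(-F)-1.$$

*Part (a).* The origin is strictly feasible because $F(0,0)<0$. The Hessian of $F$ is bounded and Lipschitz continuous with absolute constants. Since $F+A\ge0$, it follows that $\|\nabla F\|^2=O(F+A)$. The first three derivatives of $c_{\mathcal I}$ are $O(\exp(-F)(1+\|\nabla F\|)^3)$, which is $O(1)$. With one constraint, the Frobenius and spectral norms of $J$ coincide. This proves (a) for every $U$.

*Part (b).* Consider a point with $F\le\ell$ at which $U^Tx/\ell$ has $u_{N-1}=u_N=0$. Then $y^2\le A+1$, and Lemma 4.2 gives $\|\nabla_xF\|\ge\ell^2/6$. For any $\lambda$, the norm of $\nabla f+\lambda\nabla c_{\mathcal I}$ is at least the distance from $\nabla f$ to the line spanned by $\nabla F$. Therefore

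$$\|\nabla f+\lambda\nabla c_{\mathcal I}\|\ge\frac1{1+y^2}\cdot\frac{\|\nabla_xF\|}{\sqrt{\|\nabla_xF\|^2+4\ell^2y^2}}\ge\gamma_1\ell\tag{4.2}$$

for an absolute constant $\gamma_1\in(0,1/2]$.

Choose $m$ as the largest integer with $\gamma_1m^{-2}>\epsilon$. For small $\epsilon$ we have $m\ge2$ and $m=\Theta(\epsilon^{-1/2})$. If $\|w\|\le\epsilon$, then $F\le2\epsilon\le\ell$. So by (4.2), no point with $u_{N-1}=u_N=0$ belongs to an $\epsilon$-KKT pair.

We now choose $U$ while the method runs. When query $k$ arrives, choose column $k$ orthogonal to the earlier columns and to the $x$-parts of all points and vectors queried so far, including the current ones. The dimension $3Nm$ leaves room for this. Later columns are also orthogonal to these vectors. Hence $U^T$ maps the $x$-parts of query $k$ to vectors supported on the first $k-1$ coordinates.

Since $\Upsilon'(0)=0$ and $\nabla^2h$ is tridiagonal, the resulting gradient and Hessian-vector product of $h$ are supported on the first $k$ coordinates. The answer therefore depends only on columns that have already been chosen.

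Treat the output as one more query, and choose the remaining columns orthogonal to everything queried. If there are at most $(N-1)m$ queries including this one, the output has $u_{N-1}=u_N=0$. Since $(N-1)m=\Theta(\epsilon^{-5/2})$, part (b) follows.

*Part (c).* At an infeasible point, $F>0$. So either $y^2\ge1$ or $h\ge A_0N$. In the first case $\|\nabla F\|\ge2\ell$. In the second, $\|\nabla F\|\ge\ell^2\sqrt N=\ell$. If also $\|w\|\le1/2$, then $\exp(-F)\ge1/2$, and so $\|\nabla c_{\mathcal I}\|\ge\ell/2>\epsilon$. Thus (1.4) fails. ∎

## 5. Conclusion and final remarks

The three outcomes of [8] have been replaced by two, the LICQ by an error bound, and the assumption on the linear solver by a bound on all of its work. Under Assumption 3.1, and for tolerances with $2q\epsilon^2\ln(1/\epsilon)\le1$, the deterministic matrix-free complexity of finding an $\epsilon$-KKT pair from a feasible start is $\epsilon^{-5/2}$ up to one logarithm. The lower bound uses a single constraint. In this class, therefore, further constraints and the ill-conditioning of the subproblems do not raise the exponent.

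The analysis assumes exact arithmetic and counts only products. The preconditioner stores a correction to $M_0$ of rank $O(1/\epsilon)$, so the count is most relevant when products are expensive. We have not tested the method numerically.

Three questions remain open. Without Frobenius-norm bounds, our results place the optimal exponent between $5/2$ and $3$. We do not know whether the restriction linking $q$ and $\epsilon$ can be removed. The lower bound also does not cover randomized methods.
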